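# How Many Noise Covariates Can Covariate Information Screening Withstand?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Covariate information screening (CIS) ranks features by a ratio of kernel estimates of Fisher information. We ask how many irrelevant features it takes to defeat this ranking. Consider the Gaussian kernel, Silverman's bandwidth, $L$ classes of equal size, and sub-Gaussian densities with finite Fisher information. Suppose there is a fixed number of active covariates, the weakest having utility $t>0$, and that the noise covariates are iid with variance $\sigma^2$ and Fisher information $\mathbb J$. When information is estimated by integrating the kernel estimate, or by a sample average with a suitable floor on the density, sure screening has a sharp threshold at
$$\log p=\tfrac e2\,(1.06)^2L^{2/5}\sigma^2\mathbb J\,t\,n^{3/5}.$$
For the original sample average without a floor, we locate the transition within a factor $e$. Under additional smoothness, the results for the integral and the original average extend to $t\asymp n^{-\kappa}$, $\kappa<1/5$. The constant $e/2$ is a large deviation exponent that does not depend on the density.

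**KEYWORDS** Feature screening; Fisher information; Heat flow; Large deviations; Ultrahigh dimension

## 1. Introduction

Marginal screening reduces a problem with $p\gg n$ covariates by keeping those with the largest estimated utilities (Fan and Lv 2008). It fails when too many irrelevant covariates obtain large utilities by chance. The dimension that a screen can handle is therefore set by the extreme upper tail of its utility under independence.

Nandy, Chiaromonte, and Li (2022) introduced CIS, whose utility is the *covariate information number* (CIN). This compares the Fisher information of a covariate within response classes to its Fisher information overall. For bandwidths of order $n^{-\gamma}$ and signals of order $n^{-\kappa}$, their Theorem 2.2 gives sure screening when $\log p=o(n^{\gamma-\kappa})$. At the bandwidth they implement, this reads $\log p=o(n^{1/5-\kappa})$. The condition is only sufficient. It also assumes densities bounded away from zero, which excludes normal covariates.

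In this article, we ask *how likely a noise covariate is to look informative to CIS, and how many such covariates it takes to break the screen*. Under the conditions of Section 2, which differ from theirs and cover normal covariates, the critical order of $\log p$ is $n^{3/5-\kappa}$. We obtain the exact constant for two versions of the estimator, and the constant within a factor $e$ for the original one.

A short calculation motivates the answer. Multiplying a density by a small ripple $1+\epsilon\cos(\xi x/h)$ costs relative entropy about $\epsilon^2/4$. After smoothing at bandwidth $h$, the ripple adds about $\epsilon^2\xi^2e^{-\xi^2}/(2h^2)$ to the Fisher information. The best frequency is $\xi=1$, at a price of $eh^2/2$ per unit of information. The main difficulty is to rule out cheaper mechanisms, such as gaps or clusters in the tails, where this calculation does not apply.

Kernel estimation of Fisher information goes back to Bhattacharya (1967), and Donoho (1988) showed that the problem is intrinsically one-sided. The bounds of Cao et al. (2020) pass through the uniform error of the density derivative, which they control with an exponent of order $nh^4$. Gupta, Lee, and Price (2023) give high-probability bounds for a clipped estimator, with exponents below order $nh^6$. Wibisono, Wu, and Yang (2024) study the risk of a kernel score with a density floor. For the estimators considered here the true order is $nh^2$, and we know of no earlier exact exponent.

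Our upper bound builds on a sum-of-squares identity of Cheng and Geng (2015) and on the log-convexity of Fisher information along the one-dimensional heat flow (Ledoux, Nair, and Wang 2021). Rate functions with a linear part governed by the peak of a spectrum are familiar for Gaussian quadratic forms (Bryc and Dembo 1997).

Section 2 gives the setting and results, and Section 3 discusses what remains open. All proofs are in Sections S1–S4.

## 2. Large Deviations and the Screening Threshold

### 2.1. The CIN

For a density $f$, let $\mathbb J(f)=4\int\{(\sqrt f)'\}^2$ be its Fisher information. We condition on a response with a fixed number $L\ge2$ of classes, each of size $n/L$. Observations are independent, and $X_j$ has density $f_{j\ell}$ in class $\ell$. With $f_j=L^{-1}\sum_\ell f_{j\ell}$, the normalized CIN is
$$\omega_j^*=\frac{L^{-1}\sum_\ell\mathbb J(f_{j\ell})}{\mathbb J(f_j)}-1. \tag{1}$$
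A *noise covariate* has the same density in every class.

### 2.2. Estimation of the CIN

Let $\phi_h$ be the $N(0,h^2)$ density. For a sample with empirical measure $\mu_n$ and bandwidth $\hat h$, put $\hat f=\mu_n*\phi_{\hat h}$. We study three estimators:
$$\widehat{\mathbb J}^{\rm I}=\int\frac{\hat f'^2}{\hat f},\qquad 
\widehat{\mathbb J}^{\rm F}=\int\Big(\frac{\hat f'}{\hat f\vee b_n}\Big)^2d\mu_n,\qquad 
\widehat{\mathbb J}^{\rm A}=\int\Big(\frac{\hat f'}{\hat f}\Big)^2d\mu_n .$$
These are the *integral*, the *floored average*, and the *average* used by Nandy, Chiaromonte, and Li (2022). Below, $\widehat{\mathbb J}$ is any one of them, and
$$c=e/2\ \text{ for I and F},\qquad c=1/2\ \text{ for A}.$$

The statistic $\widehat\omega_j^*$ substitutes the within-class and pooled estimates into (1). Each uses Silverman's bandwidth $1.06\,\hat\sigma N^{-1/5}$, where $N$ and $\hat\sigma$ are the size and standard deviation of the sample concerned.

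### 2.3. Assumptions and Regularity Conditions

Fix $0<\gamma<1/3$ and $0\le\kappa<\min(\gamma,1-3\gamma)$. Let $h_n\asymp n^{-\gamma}$, $t_n\asymp n^{-\kappa}$, and $v_n=nh_n^2t_n$.

*Covariate densities:*

**C1.** If $\kappa=0$, then $f$ is fixed, $\mathbb J(f)<\infty$, and all moments of $f$ are finite.

**C2.** If $\kappa>0$, then $f>0$ may depend on $n$, and $\log f\in C^3$. The second and third derivatives of $\log f$, and each moment of $f$, are bounded uniformly in $n$.

*Tuning parameters:*

**C3.** For some $\delta_n\to0$ and all large $n$, $P(|\hat h/h_n-1|>\delta_n)\le e^{-v_n/\delta_n}$.

**C4.** Estimator F is considered only when $\kappa=0$, with $b_n\to0$ and $b_n/h_n\to\infty$.

Call $f$ *regular* if it satisfies C1–C2 and is sub-Gaussian uniformly in $n$. For regular $f$, Bernstein's inequality shows that Silverman's bandwidth satisfies C3 with $\gamma=1/5$ and $\delta_n=1/\log n$.

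### 2.4. Main Results

**Theorem 2.1 (Deviations of kernel Fisher information).** For an iid sample from $f$, under C1–C4,
$$c-o(1)\ \le\ -\frac{\log P\{\widehat{\mathbb J}>\mathbb J(f)+t_n\}}{nh_n^2t_n}\ \le\ \frac e2+o(1),$$
whereas $-(nh_n^2t_n)^{-1}\log P\{\widehat{\mathbb J}<\mathbb J(f)-t_n\}\to\infty$.

For I and F the upper tail exponent is thus exactly $e/2$, whatever the density. When $\kappa=0$, the density may vanish on intervals and needs no smoothness beyond finite Fisher information.

In the next two theorems, $0\le\kappa<1/5$ and C4 is in force. For a noise density $f$ with variance $\sigma^2$, define
$$\Lambda_n=(1.06)^2L^{2/5}\,\sigma^2\mathbb J(f)\,t_n\,n^{3/5}.$$

**Theorem 2.2 (Null tail of the CIN).** For a noise covariate with regular density $f$,
$$c-o(1)\ \le\ -\Lambda_n^{-1}\log P(\widehat\omega^*>t_n)\ \le\ e/2+o(1).$$

This also covers a covariate independent of a continuous response that is sliced by rank into $L$ equal groups. The proof attains the exponent $e/2$ by placing ripples of opposite sign in two classes. They raise the numerator of (1) and cancel in its denominator.

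**Theorem 2.3 (Screening threshold).** Let the active set $\mathcal A$ have fixed size. Suppose that $f_{j\ell}$ and $f_j$ are regular for $j\in\mathcal A$, and that $t_n=\min_{j\in\mathcal A}\omega^*_j\asymp n^{-\kappa}$. Let all other covariates be noise with a common regular density $f$. Let $\widehat{\mathcal A}$ consist of the $k_n$ top-ranked covariates, where $|\mathcal A|\le k_n\le n$. Fix $\epsilon>0$.

(i) If $\log p\le(c-\epsilon)\Lambda_n$, then with probability tending to one every active covariate outranks every noise covariate. In particular, $P(\mathcal A\subset\widehat{\mathcal A})\to1$.

(ii) If $\log p\ge(e/2+\epsilon)\Lambda_n$ and the noise covariates are mutually independent within classes, then $P(\mathcal A\subset\widehat{\mathcal A})\to0$.

Part (i) allows arbitrary dependence among covariates. By the Cramér–Rao inequality, $\sigma^2\mathbb J(f)\ge1$, with equality only for normal $f$. For I and F, normal noise therefore gives the lowest threshold. An example with vanishing signal is $L=2$ with active class distributions $N(\pm n^{-\kappa/2},1)$, for which $t_n\sim n^{-\kappa}$.

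## 3. Concluding Remarks

In the setting of Theorem 2.3, the transition occurs at $\log p$ of order $n^{3/5}t_n$ for all three estimators. For I and F its location is exact, and it is the same whether one retains $|\mathcal A|$ covariates or $n$.

We have not determined the constant for the unfloored average A. We conjecture that it is also $e/2$, but prove only the bounds $1/2$ and $e/2$. Unequal classes are not covered, and Theorem 2.3 does not treat the effect of random slice boundaries on active covariates. Grouped covariates would need a different argument, because log-convexity of Fisher information fails in dimension two (Zou et al. 2026).

## Supplementary Materials: Proofs

### S1. Preliminaries

Write $t=t_n$, $b=b_n$, and $\mathbb J=\mathbb J(f)$. Let $Z$ be standard normal, $D$ relative entropy, and $s_f=f'/f$.

Under C2, $s_f$ is Lipschitz with mean zero. Hence $|s_f(x)|\le C(1+|x|)$, and both $\mathbb J=-\int fs_f'$ and $\|f''\|_1$ are bounded. The Cramér–Rao inequality bounds $\mathbb J$ away from zero.

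For a probability measure $\mu$, put
$$m(\mu)=h_n^{-1}\int\cos(x/h_n)\,d\mu .$$
Then $m(f)=o(\sqrt t)$. Under C1 this is the Riemann–Lebesgue lemma for $f'\in L^1$. Under C2, two integrations by parts give $m(f)=O(h_n)$.

For a density $g$ with score $s=g'/g$ and a function $\psi$ with $\psi,\psi'$ bounded, define
$$\mathcal L(g,\psi)=\int g(2s\psi-\psi^2)=-\int g(2\psi'+\psi^2)=\mathbb J(g)-\int g(s-\psi)^2 .$$

Set $\delta=(\gamma-\kappa)/3$, so that $n^{2\delta}h_n=o(t)$. Choose $\psi=\psi_n\in C_c^2$ and $B=B_n\geq1$ such that
$$\mathcal L(f,\psi)=\mathbb J-o(t),\qquad |\psi|,|\psi'|,|\psi''|\le B=O(n^\delta).$$
Under C2, cut off $s_f$ smoothly at $|x|\asymp n^\delta$. Under C1, use the density of $C_c^2$ in $L^2(f)$. In that case $B$ can grow as slowly as we wish, and for estimator F we also require $B^2\int(f\wedge b)\to0$.

### S2. Deterministic Bounds

Fix $d>0$. Throughout this section, $h/h_n\to1$ and $\nu=\nu_n$ is any sequence of densities such that $\nu\le C_nf$ for some finite $C_n$ and
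$$D(\nu\|f)\le d\,h_n^2t. \tag{2}$$
Put $g_u=\nu*\phi_{h\sqrt u}$, $s_u=g_u'/g_u$, and $F(u)=\mathbb J(g_u)$. Write $g=g_1$ and $s=s_1$.

Squared Hellinger distance is at most $D$, is jointly convex, and decreases under convolution. Convexity gives $\|\sqrt f-\sqrt{f*\phi_a}\|_2^2\le a^2\mathbb J/4$. Therefore, uniformly for bounded $u$,
$$\|\sqrt\nu-\sqrt{g_u}\|_2+\|g_u-f\|_1+\|\nu-f\|_1=O(h), \tag{3}$$
$$F(u)\ge\mathcal L(g_u,\psi)=\mathcal L(f,\psi)+O(B^2h)=\mathbb J+o(t). \tag{4}$$
Pinsker's inequality also gives $m(\nu)=O(\sqrt t)$.

**Lemma S1.** For each fixed $\tau>0$, $\int_0^\tau\{F(u)-\mathbb J\}\,du\le2dt+o(t)$.

*Proof.* Let $a=h\sqrt\tau$. For a positive density $q$, put $\Delta=\log q-\phi_a*\log q$. De Bruijn's identity and $D(g_\tau\|q)\ge0$ give
$$\frac{h^2}2\int_0^\tau F\le\int\nu\log\nu-\int g_\tau\log g_\tau\le D(\nu\|q)+\int\nu\Delta .$$
It suffices to choose $q$ so that the right side is at most $dh^2t+a^2\mathbb J/2+o(h^2t)$.

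Under C2, take $q=f$. Then $\Delta=-a^2s_f'/2+O(h^3)$ uniformly, so (3) gives $\int\nu\Delta=a^2\mathbb J/2+O(h^3)$, as required.

Under C1, we use an envelope of $r=\sqrt f\in H^1$. Define
$$\bar r(y)=\sup_x r(x)e^{-|x-y|/h},\qquad M(y)=\sup_{x\ne y}\frac{|r(x)-r(y)|}{|x-y|},\qquad U=\{\bar r>r\}.$$
The Hardy–Littlewood inequality gives $M\in L^2$. Since $(1+x)e^{-x}\le1$, we have $r\le\bar r\le r\vee hM$.

Almost every $y$ with $r(y)>0$ therefore lies outside $U$ for small $h$. At almost every $y$ with $r(y)=0$, we have $r'(y)=0$, and hence $\bar r(y)=o(h)$ because $r$ is bounded. Dominated convergence yields
$$\int_U(\bar r^2/h^2+r'^2)\to0 .$$
The function $\log\bar r$ is $1/h$-Lipschitz, and $\bar r'=r'$ almost everywhere off $U$. Thus $\bar r\to r$ in $H^1$ and $\int\bar r^2=1+o(h^2)$. Taking $q=\bar r^2/\int\bar r^2$ gives $D(\nu\|q)\le D(\nu\|f)+o(h^2)$.

Let $\lambda_z(x)=\log\bar r(x+az)-\log\bar r(x)$. Then $|\lambda_z|\le\sqrt\tau|z|$, so $\Delta=-2E\lambda_Z$ is uniformly bounded. Moreover, $\bar r(e^{\lambda_z}-1)/a\to zr'$ in $L^2$, with norm $O(|z|)$. Since $\lambda_z\to0$ on $\{r>0\}$ and $r'=0$ almost everywhere elsewhere, it follows that
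$$\bar r\lambda_z/a\to zr'\ \text{ in }L^2,\qquad a^{-2}\int\bar r^2(e^{2\lambda_z}-1-2\lambda_z)\to z^2\mathbb J/2 .$$
Both quantities have bounds polynomial in $|z|$, so we may average over $Z$. Using $\int\bar r^2(e^{2\lambda_z}-1)=0$ and $EZ=0$, we obtain
$$\int q\Delta=a^2\mathbb J/2+o(h^2),\qquad\int q\Delta^2=o(h^2).$$
For every $\eta>0$, the variational formula for entropy now gives
$$\int\nu\Delta\le\eta D(\nu\|q)+\eta\log\int qe^{\Delta/\eta}\le\eta D(\nu\|q)+\int q\Delta+C_\eta\int q\Delta^2 .$$
Let $n\to\infty$ and then $\eta\to0$. ∎

**Lemma S2.** $\mathbb J(g)\le\mathbb J+(2/e)\,dt+o(t)$.

*Proof.* In this proof $s$ stands for $s_u$, and $E$ denotes integration against $g_u$. Each ratio $g_u^{(k)}/g_u$ is a multiple of a conditional expectation of a Hermite polynomial in $Z$. It therefore has all moments, which justifies the integrations by parts below. In particular, $E|s|^k\le C_k(h\sqrt u)^{-k}$.

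The standard heat flow identities (see, e.g., Zou et al. 2026, Lemma 4) read
$$F'=-h^2Es'^2,\qquad F''=h^4E(s''^2-2s'^3).$$
Put $V=s''+2ss'+s^3/3$. Applying $E(W'+sW)=0$ to $W=ss'^2$, $s^3s'$, and $s^5$ gives the identity of Cheng and Geng (2015),
$$F''=h^4(EV^2+Es^6/45).$$
Applying it to $W=ss'$ and $s^3$ gives $F'=h^2E(sV)$. Hence $F$ is decreasing and convex, and
$$F''+2F'+F\ \ge\ E(s+h^2V)^2\ \ge\ \mathcal L(g_u,\psi)+2h^2E(V\psi). \tag{5}$$
Nonnegativity of the left side at all scales is the log-convexity theorem of Ledoux, Nair, and Wang (2021). We need the stronger fact that it is at least $\mathbb J-o(t)$.

Let $G=(F-\mathbb J)/t$. By (4), Lemma S1, and monotonicity, $-o(1)\le G(u)\le\{2d+o(1)\}/u$ for each $u>0$. So $F$ and $G$ are bounded on compact subsets of $(0,\infty)$.

Direct differentiation gives $g_uV=g_u'''-(g_us^2)'/2-g_us^3/6$. Thus
$$E(V\psi)=E(s\psi''+s^2\psi'/2-s^3\psi/6).$$
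By Hölder's inequality, for a large fixed $k$,
$$E|s|^3\le F^{(k-3)/(k-2)}(E|s|^k)^{1/(k-2)}=O(n^\delta/h).$$
Consequently $h^2E(V\psi)=O(n^{2\delta}h)=o(t)$. Together with (4) and (5), this gives $(e^uG)''\ge-o(1)$ locally uniformly.

The functions $G$ are convex and locally bounded. Every subsequence thus has a further subsequence converging locally uniformly to some $G_\infty\ge0$. The function $e^uG_\infty(u)$ is convex, and Lemma S1 with (4) gives $\int_0^\infty G_\infty\le2d$. Jensen's inequality for the exponential distribution with mean one yields
$$eG_\infty(1)\le\int_0^\infty e^{-u}\{e^uG_\infty(u)\}\,du\le2d .\qquad∎$$

To handle sample averages, put $\rho=\nu/g$ and $R_\theta=\int\theta^2s^2\nu$ for measurable $\theta:\mathbb R\to[0,1]$.

**Lemma S3.** $R_1\le\mathbb J+2dt+o(t)$. Under C4, if $\theta\le g/(g\vee b)$, then $R_\theta\le\mathbb J(g)+o(1)$.

*Proof.* Let $\varphi=\phi_{h\sqrt{3/7}}$ and $w=\rho*\varphi$. We first show that
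$$w\le K:=\sqrt{12/5}. \tag{6}$$
By scaling, take $h=1$. Let $k_1$ and $k_2$ be the $N(y,6/7)$ and $N(y,5/14)$ densities, so that $k_1=k_2*\phi_{1/\sqrt2}$. For a bounded interval $I$, set $\alpha=k_1\rho1_I$ and $S=\int_Ik_1^2\rho$. The arithmetic–geometric mean inequality gives
$$\|\alpha*\phi_{1/\sqrt2}\|_2^2=\iint_{I\times I}\phi_1(x-x')\frac{k_1(x)k_1(x')}{g(x)g(x')}\nu(x)\nu(x')\,dx\,dx'\le S .$$
Hence $S=\int k_2\,(\alpha*\phi_{1/\sqrt2})\le\|k_2\|_2\sqrt S$. Let $I\uparrow\mathbb R$. Since $k_1^2=\|k_1\|_2^2\,\varphi(\cdot-y)$, we get $w(y)\le\|k_2\|_2^2/\|k_1\|_2^2=K$.

Now take $u=4/7$, so that $g=g_u*\varphi$. The Cauchy–Schwarz inequality gives
$$gs^2\le(g_us_u^2)*\varphi. \tag{7}$$
Using (6) and $s_u^2\ge2s_u\psi-\psi^2$,
$$R_1\le\int wg_us_u^2\le KF(u)-(K-1)\mathcal L(g_u,\psi)+\int(w-1)g_u(2s_u\psi-\psi^2).$$
Jensen's inequality and (3) give $\int g_u(\sqrt w-1)^2\le\int g(\sqrt\rho-1)^2=O(h^2)$. By (6), the last term above is therefore $O(B^2h)$.

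Lemma S2 at bandwidth $h\sqrt u$ gives $F(u)\le\mathbb J+2dt/(eu)+o(t)$. Since $K/u=\sqrt{7.35}<e$, the first claim follows from (4).

For the second claim, put $\zeta=\theta|\sqrt\rho-1|$. As $\theta^2\le g/b$, (3) gives $\|\zeta\|_2^2=O(h^2/b)$. Hence $\|\zeta^2*\varphi\|_\infty=O(h/b)\to0$, and $\|\zeta*\varphi\|_\infty\to0$ by Jensen's inequality. Since $\theta^2\rho\le1+2\zeta+\zeta^2$, (7) yields
$$R_\theta-\mathbb J(g)\le F(u)\,\|(2\zeta+\zeta^2)*\varphi\|_\infty\to0.\qquad∎$$

**Lemma S4.** $\mathbb J(g)\ge\mathbb J+(2/e)m(\nu)^2-o(t)$. The same bound holds for $R_\theta$ if $B\,\nu(\theta<1)^{1/2}=o(t)$.

*Proof.* Put $\beta=2m(g)=2e^{-h^2/(2h_n^2)}m(\nu)$ and $\Psi=\psi-\beta\sin(x/h_n)$. By (3) and integration by parts against $f$,
$$\int g\psi\sin(x/h_n)=O(Bh),\qquad\int g\sin^2(x/h_n)=\tfrac12+O(h).$$
Therefore
$$\mathbb J(g)\ge\mathcal L(g,\Psi)=\mathcal L(g,\psi)+2\beta m(g)-\beta^2/2+O(Bh)=\mathbb J+\tfrac2e\,m(\nu)^2+o(t).$$
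Next, $\theta^2s^2\ge2\theta s\Psi-\Psi^2$ gives
$$R_\theta\ge\mathcal L(g,\Psi)+\int(2s\Psi-\Psi^2)(\nu-g)-2\int(1-\theta)s\Psi\nu .$$
Both $\mathbb J(g)$ and $R_1$ are bounded. By Cauchy–Schwarz and (3), the two integrals are $O(B^2h)$ and $O\{B\nu(\theta<1)^{1/2}\}$. ∎

### S3. From Samples to Densities

**Lemma S5.** For each $d>0$ there are events $\Omega_d$ with $P(\Omega_d^c)\le e^{-(d-o(1))v_n}$ on which, uniformly,
$$\mathbb J+\tfrac2e\,m(\mu_n)^2-o(t)\ \le\ \widehat{\mathbb J}\ \le\ \mathbb J+dt/c+o(t).$$

*Proof.* By C3, we may assume that $|\hat h/h_n-1|\le\delta_n$ always.

*Truncation.* Fix $0<\alpha<1-3\gamma-\kappa$, and let $A=n^\alpha$ and $\mathcal E=\{|x|>A/2\}$. The probability $f(\mathcal E)$ decays faster than any power of $n$. Set $b=0$ for estimators I and A.

For a probability measure $\mu$ and $h\in[h_n/2,2h_n]$, put $g=\mu*\phi_h$, $s=g'/g$, and
$$\theta=\frac{g\,1_{[-A,A]}}{g\vee b\vee n^{-2}},\qquad\tilde s=\theta s,\qquad\tilde T(\mu,h)=\int g\tilde s^2,\qquad\tilde R(\mu,h)=\int\tilde s^2d\mu .$$
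If $X\sim\mu$, then $hs(y)=-E(Z\mid X+hZ=y)$. Jensen's inequality applied to $e^{Z^2/2}$ gives $h^2s^2\le-2\log(\sqrt{2\pi}hg)$, as in Jiang and Zhang (2009). Thus $\tilde s^2\le Ch^{-2}\log n$.

Since $\hat f\ge n^{-2}$ at every observation, estimators F and A satisfy
$$|\widehat{\mathbb J}-\tilde R(\mu_n,\hat h)|\le Ch_n^{-2}\mu_n(\mathcal E)\log n. \tag{8}$$
When $b=0$, we have $\int_{\theta<1}g\le\mu(\mathcal E)+3An^{-2}$. Splitting according to whether $Z^2\le8\log n$ gives
$$0\le\mathbb J(g)-\tilde T(\mu,h)\le h^{-2}E\{Z^2;\theta(X+hZ)<1\}\le Ch^{-2}\mu(\mathcal E)\log n+O(n^{-1}). \tag{9}$$

*Partition of the sample space.* Cut $[-2A,2A]$ into $O(A/h_n)$ intervals $I_i$ of length at most $h_n$, with centers $x_i$. Group samples into cells by recording, to precision $n^{-10}$, the numbers
$$\hat h,\qquad\mu_n(\mathcal E),\qquad m(\mu_n),\qquad\int_{I_i}\{2(x-x_i)/h_n\}^kd\mu_n\quad(0\le k\le\log n).$$

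Suppose these numbers agree within $n^{-10}$ for two pairs $(\mu,h)$. Expand the kernel and its derivative around each $x_i$, using Cramér's bound $\|\phi_1^{(k)}\|_\infty\le\sqrt{k!}$. On $[-A,A]$, the remainders and the contributions from outside $[-2A,2A]$ are smaller than any power of $n$. Since $Ah_n^{-3}=O(n)$, the two versions of $g$ and $g'$ differ there by $O(n^{-9})$. The two versions of $\tilde s^2$ then differ uniformly by $O(n^{-6})$, and so do those of $\tilde T$.

Choose one sample in each cell and let $\tilde s_*$ be its truncated score. Subdivide the cell by recording $\int\tilde s_*^2d\mu_n$ to precision $n^{-10}$. The logarithm of the total number of cells is $O(n^{\alpha+\gamma}\log^2n)=o(v_n)$.

*Replacement by a density.* For a cell $S$ of positive probability, let $\nu=E(\mu_n\mid S)$. This measure has density at most $f/P(S)$. As in Csiszár (1984), superadditivity and convexity of relative entropy give
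$$-\log P(S)=D\{P(\cdot\mid S)\,\|\,f^{\otimes n}\}\ge nD(\nu\|f).$$
Let $\Omega_d$ be the union of the cells whose $\nu$ satisfies (2). Its complement has the stated probability.

Take a sample in such a cell. Every recorded linear functional has the same value at $\mu_n$ and at $\nu$, within $n^{-10}$. Therefore $\tilde T(\cdot,\hat h)$ takes the same value at both within $O(n^{-6})$. Comparison with $\tilde s_*$ gives the same conclusion for $\tilde R(\cdot,\hat h)$.

For every $k$, the variational formula gives $k\,\nu(\mathcal E)\log n\le D(\nu\|f)+n^kf(\mathcal E)$. So $\nu(\mathcal E)$ and $\mu_n(\mathcal E)$ are $o(h_n^2t/\log n)$, and the errors in (8) and (9) are $o(t)$.

For the function $\theta$ attached to $(\nu,\hat h)$, (3) gives $\nu(\theta<1)\le2\int_{\theta<1}g+O(h_n^2)$. This is $O(h_n^2)$ for estimator A and $O\{h_n+\int(f\wedge b)\}$ for estimator F. The condition in Lemma S4 holds in both cases.

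Lemmas S2–S4 now give the result. The errors are uniform because those lemmas hold along every admissible sequence $(\nu,h)$. ∎

### S4. Proofs of the Theorems

Let $\xi(x)=\cos(x/h_n)-h_nm(f)$, so that $\int f\xi=0$ and $\int f\xi^2\to1/2$. For $|a|\asymp\sqrt t$ and large $n$, define the rippled density $f^{(a)}=f(1+2ah_n\xi)$. Under iid sampling from $f^{(a)}$, Taylor expansion and Chebyshev's inequality give
$$m(\mu_n)=a\{1+o_P(1)\},\qquad\sum_{i=1}^n\log\frac{f^{(a)}}{f}(X_i)=nh_n^2a^2\{1+o_P(1)\}. \tag{10}$$

**Proof of Theorem 2.1.** Lemma S5 with $d<c$ bounds the upper tail from above. With $d$ arbitrarily large, it gives the claim about the lower tail.

For the remaining bound, fix $\eta>0$ and take $a^2=(1+2\eta)et/2$. By (10) and a change of measure,
$$P\{m(\mu_n)^2\ge(1+\eta)et/2\}\ge\exp\{-(1+2\eta+o(1))\,ev_n/2\}.$$
For large $d$, intersecting this event with $\Omega_d$ preserves the bound. On the intersection, $\widehat{\mathbb J}>\mathbb J+t$ for large $n$. Let $\eta\to0$. ∎

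We next need to compare pooled samples. Let $Q$ be the law of $L$ equal classes whose densities average to $f$, and let $S$ be a permutation-invariant event. Then
$$Q(S)\le(n+1)^Lf^{\otimes n}(S). \tag{11}$$
To see this, draw $n$ labels uniformly and sample each observation from its class. The pooled sample is iid from $f$, and the labels are exactly balanced with probability at least $(n+1)^{-L}$.

**Proof of Theorem 2.2.** Write $\widehat{\mathbb J}_0$ for the pooled estimate and $\widehat{\mathbb J}_\ell$ for the class estimates. Put $\bar h=1.06\sigma(n/L)^{-1/5}$, so that $\Lambda_n=n\bar h^2\mathbb Jt$. Fix $\eta>0$.

By Theorem 2.1, the event $\widehat{\mathbb J}_0<\mathbb J-\eta t$ has probability $o(e^{-k\Lambda_n})$ for every $k$. Off this event, $\widehat\omega^*>t$ implies
$$\sum_\ell W_\ell\ge L(\mathbb J-C\eta),\qquad W_\ell=(\widehat{\mathbb J}_\ell-\mathbb J)_+/t .$$
The $W_\ell$ are independent. For each fixed $x\ge0$, Theorem 2.1 gives
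$$P(W_\ell\ge x)\le\exp\{-(cx-o(1))\,n\bar h^2t/L\}.$$
Cap each $W_\ell$ at $L\mathbb J$, round it down to a multiple of $\eta$, and sum over the boundedly many outcomes. This gives $P(\widehat\omega^*>t)\le\exp\{-(c-C'\eta-o(1))\Lambda_n\}$.

Conversely, take $a^2=(1+2\eta)eL\mathbb Jt/4$, and define $m$ and the ripples with $\bar h$ in place of $h_n$. Let $Q$ assign $f^{(a)}$ to class 1, $f^{(-a)}$ to class 2, and $f$ to the other classes. These densities average to $f$.

For a small $\eta'>0$, let $\mathcal G$ be the event that $|\widehat{\mathbb J}_0-\mathbb J|\le\eta't$ and that the empirical measures of classes 1 and 2 both satisfy $m^2\ge(1+\eta)eL\mathbb Jt/4$. By (10), (11), and Theorem 2.1, $Q(\mathcal G)\to1$. Under $Q$, the log likelihood ratio is $2(n/L)\bar h^2a^2\{1+o_P(1)\}$. Therefore
$$P(\mathcal G)\ge\exp\{-(1+2\eta+o(1))\,e\Lambda_n/2\}.$$
For large $d$, this bound survives intersection with the events $\Omega_d$ of all $L$ classes. On the intersection, Lemma S5 gives
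$$L^{-1}\sum_\ell\widehat{\mathbb J}_\ell\ge\mathbb J\{1+(1+\eta)t\}-o(t).$$
Hence $\widehat\omega^*>t$ there, provided $\eta'$ is small enough. Let $\eta\to0$ in both bounds. ∎

**Proof of Theorem 2.3.** Theorem 2.1 and (11) give $\widehat\omega^*_j=\omega^*_j+o_P(t)$ for every $j\in\mathcal A$. Thus $\min_{j\in\mathcal A}\widehat\omega^*_j=t\{1+o_P(1)\}$.

For (i), Theorem 2.2 bounds the probability that some noise covariate exceeds $(1-\eta)t$ by $p\exp[-\{c(1-\eta)-o(1)\}\Lambda_n]$. This tends to zero for small $\eta$.

For (ii), the number of noise covariates exceeding $(1+\eta)t$ is binomial. By Theorem 2.2, its mean is at least $e^{\epsilon\Lambda_n/2}$ for small $\eta$ and large $n$. With probability tending to one, more than $n$ noise covariates therefore outrank the weakest active one. ∎
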